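# Gamma Ensembles Are Within 1% of Minimax Optimal among Deterministic Controllers of Equal Memory in Deterministic Goal-Only-Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinke, Uchibe and Doya showed that an ensemble of discounting Q-learners maximizes the average reward per episode in deterministic MDPs with non-negative rewards only at goal states, as the number of modules tends to infinity. We determine how much any finite design can improve on such an ensemble in the worst case. Suppose that the optimal episode lengths of the start states lie in a known range $[a,qa]$, and let $h=q^{1/M}$. With converged values, $M$ suitable discount factors lose at most Specht's ratio $\mathrm{Sp}(h)=(h-1)h^{1/(h-1)}/(e\ln h)$ from every start state. Our main result is that deterministic controllers with $M$ memory states have worst-case loss at least $\mathrm{Sp}(h)/1.009$, for all $M$ and $q$. This holds even if the controller is designed for the given MDP and changes its memory at every step. The ensemble is exactly minimax optimal for $M=1$, and for every $M$ along an unbounded sequence of $h$. If all non-goal states are start states and optimal episodes take at most $H$ steps, exact optimality requires $\lceil H/2\rceil$ memory states in the worst case, and that many discount factors suffice.

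**Keywords:** reinforcement learning, average reward, discount factor, ensemble, finite memory, lower bound

## 1 Introduction

An episode that ends after $T$ steps with a single reward $r$ can be evaluated by (a) its discounted reward or (b) its average reward:

$$\text{(a)}\quad \gamma^{T-1}r\ ,\qquad\qquad \text{(b)}\quad r/T\ .$$

For (a), one stationary policy is optimal from all start states. For (b), the best continuation depends on the time already spent. An agent that serves several start states therefore needs memory.

The Average Reward Independent Gamma Ensemble (AR-IGE) of Reinke, Uchibe and Doya [9] uses a very restricted form of memory. It learns $M$ Q-functions with different discount factors, selects one at the start of an episode, and remembers only which one it selected. For deterministic goal-only-reward Markov decision processes (MDPs), they prove that this is optimal as $M\to\infty$.

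For finite $M$ there seem to be many ways to do better. The discount factors could be fitted to the task. The modules could be arbitrary policies, optimized jointly for average reward. The agent could also switch modules during the episode.

We prove that all these changes together improve the worst-case guarantee by less than 1%, once the discount factors are spaced correctly and as long as the agent acts deterministically. Suppose that the optimal episode lengths of the start states lie within a factor $q$ of each other. Let $\Lambda_M(q)$ be the worst-case factor of average reward lost by the best deterministic controller with $M$ memory states. Then

$$\frac{\mathrm{Sp}(q^{1/M})}{1.009}\ \le\ \Lambda_M(q)\ \le\ \mathrm{Sp}(q^{1/M})\ ,\qquad \mathrm{Sp}(h)=\frac{(h-1)\,h^{1/(h-1)}}{e\ln h}\ .\tag{1}$$

The upper bound is achieved by an ensemble whose discount factors depend only on $M$ and the range of lengths. The lower bound is our main contribution. It comes from a one-way corridor whose exit rewards form $M$ nested exponential ramps.

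Section 2 reviews earlier work. Sections 3 and 4 define the tasks and the ensemble, and Section 5 proves the lower bound. Section 6 treats tasks with a bounded horizon, including exact optimality and libraries of randomized policies.

## 2 Related Work

The closest work is the optimality theorem of [9]. It assumes infinitely many evenly spread discount factors, and finite ensembles are studied there by experiment. Reinke [8] later applied the ensemble to other time-dependent objectives and introduced an $n$-step ensemble, whose active module counts down during the episode. With fixed tie-breaking and no exploration, both methods are controllers in our sense. We know of no earlier lower bound on the loss of general finite-memory controllers for this objective.

Kurth-Nelson and Redish [7] and Fedus et al. [4] combine exponentially discounted values to represent hyperbolic discounting, of which $r/T$ is an instance. Samiei et al. [10] mix values for geometrically spaced horizons with state-dependent weights. Acting greedily on such a mixture gives one stationary policy, so the case $M=1$ of (1) applies however many values are mixed. Bahmani et al. [1] show that memory is needed to optimize sums of differently discounted rewards exactly.

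That non-exponential discounting causes plans to be revised goes back to Strotz [12]. Kleinberg and Oren [6] study a present-biased agent on a graph and show that small revisions can compound exponentially. Our ramps also compound local decisions, but they have to defeat every controller rather than one behavioral rule.

We use three further known ideas. Geometric grids of weights are standard for approximating convex Pareto sets [3], and Section 4 applies this idea to $(T,\ln r)$. Memory lower bounds are commonly proved by finding histories that reach the same state and need different continuations; see, for example, [2]. The ratio $\mathrm{Sp}(h)$ is Specht's sharp constant in the reverse arithmetic-geometric mean inequality [11].

## 3 Goal-Only-Reward MDPs and Controllers

A *task* is a finite deterministic MDP with a set of start states. An episode ends when it reaches a goal state, where it receives a reward $r\ge0$. All other rewards are zero. An episode of $T\ge1$ steps has average reward $r/T$, and an episode that never ends has average reward 0. We write $\rho^*(s)$ for the largest average reward from $s$ and assume $\rho^*(s)>0$ for all start states.

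A task has *spread* $q>1$ if, for some $a>0$, every start state has an optimal episode with length in $[a,qa]$.

A *controller with $M$ memory states* chooses its initial memory in $\{1,\dots,M\}$ as a function of the start state. At each step, its action and next memory are deterministic functions of the current state and memory. All these functions may depend arbitrarily on the task. A library of $M$ deterministic stationary policies is the special case in which the memory never changes.

If a controller earns average reward $\rho(s)$ from $s$, its *loss* is the maximum of $\rho^*(s)/\rho(s)$ over the start states. We define

$$\Lambda_M(q)=\sup_{\text{tasks of spread }q}\ \ \min_{\text{controllers with }M\text{ memory states}}\ \text{loss}\ .$$

For $h>1$, all our bounds involve the function

$$\varphi(x)=\frac{h^x}{1+x(h-1)}\ ,\qquad 0\le x\le1\ .$$

We have $\varphi(0)=\varphi(1)=1$, and $\varphi<1$ on $(0,1)$ by strict convexity of $h^x$. Differentiation gives

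$$\min_x\varphi(x)=\varphi(w^*)=\frac1{\mathrm{Sp}(h)}\ ,\qquad w^*=\frac1{\ln h}-\frac1{h-1}\ .\tag{2}$$

## 4 The Geometric Gamma Ensemble

As in [9], each module is assumed to have converged to its optimal Q-function. Its value $V_\gamma(s)$ is then the maximum of $\gamma^{T-1}r$ over the episodes from $s$. If $V_\gamma(s)>0$, the greedy policy attains this maximum under any fixed tie-breaking. Indeed, each greedy step that does not end the episode divides the value by $\gamma$, so no state repeats.

Let $h=q^{1/M}$. For $j=1,\dots,M$, the *geometric ensemble* uses

$$\tau_j=a\,h^{j-1}\,\frac{h-1}{\ln h}\ ,\qquad \gamma_j=e^{-1/\tau_j}\ ,\qquad U_j(s)=\frac{e\,\gamma_j}{\tau_j}\,V_{\gamma_j}(s)\ .$$

In start state $s$ it selects a module with the largest score $U_j(s)$ and follows its greedy policy. Unlike the selection rule of [9], this does not require neighboring modules to agree on a goal.

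**Theorem 1.** *If every start state has an optimal episode with length in $[a,qa]$, the geometric ensemble has loss at most $\mathrm{Sp}(q^{1/M})$.*

*Proof.* Let $\psi(x)=xe^{1-x}$. Then

$$U_j(s)=\max_{\text{episodes from }s}\ \frac rT\,\psi(T/\tau_j)\ ,$$

and the greedy episode of module $j$ attains the maximum. Since $\psi\le1$, module $j$ earns average reward at least $U_j(s)$.

Take an optimal episode of length $T^*\in[a,qa]$, and choose $j$ with $ah^{j-1}\le T^*\le ah^j$. Then $T^*/\tau_j$ lies between $x_0=\ln h/(h-1)$ and $hx_0=x_0+\ln h$. The function $\psi$ first increases and then decreases, and it equals $1/\mathrm{Sp}(h)$ at both endpoints. Hence $U_j(s)\ge\rho^*(s)/\mathrm{Sp}(h)$. The selected module has at least this score. ∎

The spacing matters. Consider a reward of 1 at distance 1 and a reward just below $(1+1/M)^{H-1}$ at distance $H$. The evenly spread factors $\gamma_j=j/(M+1)$ all prefer the first. Their worst-case loss is therefore at least $(1+1/M)^{H-1}/H$, which is exponential in $H$ for fixed $M$.

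## 5 Optimality

This section proves that Theorem 1 is nearly the best guarantee that any controller can have.

**Theorem 2.** *Let $M\ge1$, $q>1$ and $h=q^{1/M}$. Then*

$$\max\Big\{\frac{\mathrm{Sp}(h)}{1.009}\ ,\ \mathrm{Sp}(h)^{0.96}\Big\}\ \le\ \Lambda_M(q)\ \le\ \mathrm{Sp}(h)\ .$$

*The upper bound is an equality if $M=1$. It is also an equality for all $M$ along an unbounded sequence of values of $h$.*

The upper bound is Theorem 1. The rest follows from three points:

1. Nested corridors force the loss $1/\varphi(w)$ for suitable unit fractions $w$ (Section 5.2).
2. One of these fractions is close to $w^*$ (Section 5.3).
3. For $M=1$, every rational $w\in(0,1)$ can be used (Section 5.4).

### 5.1 Preliminaries

It is convenient to allow real travel times. A *network* is a finite acyclic directed graph with non-negative edge lengths. Its sinks are goals with positive rewards. Each start is a source with one outgoing edge, which has positive length. The average reward of a path is its reward divided by its length. Controllers and their loss are defined as before.

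**Lemma 1.** *Suppose that every start of a network has a unique optimal path, and that this path has length in $[1,q]$. If all controllers with $M$ memory states have loss at least $\alpha$ on the network, then $\Lambda_M(q)\ge\alpha$.*

*Proof.* For a large integer $K$, replace each edge of length $x$ by a path of $\lfloor Kx\rfloor+1$ steps. For each start, let $T$ be the length of its optimal path. Change the number of steps on its first edge by $O(1)$ so that this path has exactly $\lfloor KT\rfloor\in[K,qK]$ steps. No other start uses that edge.

There are finitely many start-to-goal paths, and one of length $x>0$ now has $Kx+O(1)$ steps. So the ratios between their average rewards converge to those of the network as $K\to\infty$. For large $K$ the optimal paths are unchanged, and the task has spread $q$.

A controller for the task induces one for the network, by composing its memory updates along each subdivided edge. Its loss is therefore at least $\alpha-o(1)$, uniformly over controllers. ∎

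We use one property of controllers:

> (P) Two episodes that visit the same state with the same memory end in the same goal.

### 5.2 Nested Corridors

Call a positive integer $k$ *admissible* if $k=1$ or $k\le h-1$.

**Theorem 3.** *For $h=q^{1/M}$ and every admissible $k$,*

$$\Lambda_M(q)\ \ge\ \frac1{\varphi\big(\frac1{k+1}\big)}=\frac{k+h}{(k+1)\,h^{1/(k+1)}}\ .$$

We first construct the network and compare the goals available from its starts (Lemma 2). We then find a state at which $M+1$ episodes need different memories.

**Construction.** Fix an admissible $k$ and a number $w>0$ with $kw<1$. Take a complete $k$-ary tree whose root has level $M$ and whose leaves have level 0. Each node $v$ receives a position $D_v$ and a reward $r_v$. The root has position $h^M$ and reward 1. The children $v_1,\dots,v_k$ of a node $v$ of level $j$ have

$$D_{v_i}=D_v-iw(h-1)h^{j-1}\ ,\qquad r_{v_i}=h^{-iw}\,r_v\ .$$

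The *block* $B(v)$ consists of $v$ and its descendants. For $v$ of level $j$, put

$$\sigma_v=D_v-h^j\ ,\qquad E_v=D_v-kw(h^j-1)\ .$$

By induction, $E_v$ is the smallest position in $B(v)$ and $D_v$ is the largest. Since $kw<1$, we have $\sigma_v<E_v$ and $\sigma_v<\sigma_{v_k}<\dots<\sigma_{v_1}$.

If $k\ge2$, admissibility gives $k(h^{j-1}-1)<(h-1)h^{j-1}$, which says that $D_{v_{i+1}}<E_{v_i}$. So all positions are distinct, and every block is a run of consecutive nodes, in the order

$$B(v_k),\ B(v_{k-1}),\ \dots,\ B(v_1),\ v\ .$$

The network is a one-way corridor with a junction at each position $D_v$. Consecutive junctions are joined by an edge whose length is the difference of their positions. At junction $v$, an exit of length 0 leads to a goal with reward $r_v$, which we also call $v$. Each node $v$ has a start $s_v$, joined to the first junction of $B(v)$ by an edge of length $E_v-\sigma_v$.

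Thus $s_v$ can reach exactly the goals $u$ with $D_u\ge E_v$, at distance $D_u-\sigma_v$. Let

$$\eta(v,u)=\frac{r_u/(D_u-\sigma_v)}{r_v/(D_v-\sigma_v)}$$

be the average reward of goal $u$ from $s_v$, relative to that of goal $v$.

If $v$ is not a leaf, each goal $u$ reachable from $s_v$ has an *index* with respect to $v$. The index is $i$ if $u\in B(v_i)$, and it is 0 if $D_u\ge D_v$.

**Lemma 2.** *Let $u$ be reachable from $s_v$.*

*(a) If $u\ne v$, then $\eta(v,u)<1$.*

*(b) If $u$ has index $\iota$ with respect to $v$, then $\eta(v,u)\le\varphi(1-\iota w)$.*

*(c) If $u$ has index $\iota<i$ with respect to $v$, then $\eta(c,u)\le\varphi((i-\iota)w)$ for every $c\in B(v_i)$.*

*Proof.* Write $v_0=v$. Substituting the definitions gives, for $0\le\iota<i\le k$,

$$\eta(v,v_i)=\varphi(1-iw)\ ,\qquad \eta(v_i,v_\iota)=\varphi((i-\iota)w)\ .\tag{3}$$

All these numbers are less than 1.

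For nodes $b,c$ with $\sigma_b<\sigma_c$, the quotient $\eta(c,u)/\eta(b,u)$ is a positive constant times $(D_u-\sigma_b)/(D_u-\sigma_c)$. It therefore decreases in $D_u$ for $D_u>\sigma_c$. Comparing with $u=c$ and with $u=b$ gives

$$\eta(b,u)\le\eta(b,c)\,\eta(c,u)\qquad\text{if }\sigma_c<D_u\le D_c\ ,\tag{4}$$

$$\eta(c,u)\le\eta(c,b)\,\eta(b,u)\qquad\text{if }\sigma_c<D_b\le D_u\ .\tag{5}$$

We first treat goals inside $B(v)$, by induction upward from the leaves. If $u\in B(v_\iota)$ with $\iota\ge1$, then $\eta(v_\iota,u)\le1$ by induction. Now (3) and (4) give $\eta(v,u)\le\varphi(1-\iota w)<1$.

We next prove (a) for goals beyond $D_v$, by induction downward from the root. The root has no such goals. Suppose that (a) holds for $v$. The goals beyond $D_{v_i}$ are those of index $\iota<i$. If $\iota\ge1$, apply (4) with $(b,c)=(v_i,v_\iota)$. If $\iota=0$, apply (5) with $(b,c)=(v,v_i)$. In both cases

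$$\eta(v_i,u)\ \le\ \varphi((i-\iota)w)\,\eta(v_\iota,u)\ \le\ \varphi((i-\iota)w)\ <\ 1\ .\tag{6}$$

This proves (a). It also completes (b), because $\varphi(1)=1$.

For (c), apply (5) to each parent and child on the tree path from $v_i$ down to $c$. This gives $\eta(c,u)\le\eta(v_i,u)$, and (6) finishes the proof. ∎

*Proof of Theorem 3.* Take $w=1/(k+1)$. By Lemma 2(a), the unique optimal path from $s_v$ ends in $v$. Its length is $h^j\in[1,q]$, where $j$ is the level of $v$. By Lemma 1, it suffices to bound the loss on the network.

Suppose that a controller with $M$ memory states has loss less than $1/\varphi(w)$. Let $g(v)$ be the goal that it reaches from $s_v$. Then

$$\eta(v,g(v))>\varphi(w)\qquad\text{for every node }v\ .\tag{7}$$

We choose nodes $c_M,\dots,c_0$ on a path from the root $c_M$ to a leaf. Given $c_j$ with $j\ge1$, let $\iota$ be the index of $g(c_j)$ with respect to $c_j$. Since $1-kw=w$, Lemma 2(b) and (7) exclude $\iota=k$. Let $c_{j-1}$ be child number $\iota+1$ of $c_j$.

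The goal $g(c_j)$ lies beyond the block $B(c_{j-1})$. By Lemma 2(c),

$$\eta(c,g(c_j))\le\varphi(w)\qquad\text{for all }c\in B(c_{j-1})\ .$$

Together with (7), this shows that $g(c_j)$ differs from each of $g(c_{j-1}),\dots,g(c_0)$. So the $M+1$ episodes from $s_{c_M},\dots,s_{c_0}$ end in pairwise different goals.

All these episodes visit the junction of the leaf $c_0$. The episode from $s_{c_0}$ enters the corridor there. For $j\ge1$, the episode from $s_{c_j}$ enters at the first junction of $B(c_j)$ and leaves beyond $B(c_{j-1})$, which contains $c_0$. Two of the episodes must have the same memory at this junction, which contradicts (P). ∎

### 5.3 Choice of the Branching Number

**Lemma 3.** *For every $h>1$ there is an admissible $k$ for which*

$$\Delta=\ln\Big(\mathrm{Sp}(h)\,\varphi\big(\tfrac1{k+1}\big)\Big)$$

*satisfies $\Delta<0.0086$ and $\Delta\le0.04\ln\mathrm{Sp}(h)$. Along an unbounded sequence of $h$, one can achieve $\Delta=0$.*

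*Proof.* Put $\ell=\ln h$, $w=1/(k+1)$ and

$$z=(w-w^*)\,\ell=w\ell-1+\frac{\ell}{e^\ell-1}\ .$$

Then $1+w(h-1)=(1+z)(h-1)/\ell$, so (2) gives $\Delta=z-\ln(1+z)$. For fixed $w$, the quantity $z$ is convex in $\ell$, because $\ell/(e^\ell-1)$ is convex. We also use $\mathrm{Sp}(h)\ge1/\varphi(1/2)=\cosh(\ell/2)$. There are four cases.

*Case $h\le3$.* Take $k=1$. Then $z=\frac\ell2\coth\frac\ell2-1\in[0,\ell^2/12]$, so $\Delta\le z^2/2\le\ell^4/288<0.0051$. Moreover, $\ln\cosh(\ell/2)\ge\ell^2/8-\ell^4/192\ge\ell^2/9$. Hence $\Delta/\ln\mathrm{Sp}(h)\le\ell^2/32<0.04$.

*Case $3\le h\le16$.* Take $k=2$. At $h=3$ we have $dz/d\ell=\frac13+\frac{2-3\ln3}{4}>0$, so $z$ increases on the interval. Its endpoint values give $-0.085<z<0.11$, and thus $\Delta<0.0057$. Here $\ln\mathrm{Sp}(h)\ge\ln(2/\sqrt3)>0.143$, so both claims hold.

*Case $16\le h\le e^4$.* Take $k=3$. At $h=16$ we have $dz/d\ell=\frac14+\frac{15-16\ln16}{225}>0$. The endpoint values give $-0.123<z<0.075$.

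*Case $h\ge e^4$.* Here $h-1\ge2\ell$, so $1/(2\ell)\le w^*<1/\ell\le1/4$. Choose $n\ge4$ with $1/(n+1)\le w^*\le1/n$, and let $w$ be the nearer endpoint. Since $\ell<1/w^*\le n+1$,

$$|z|\le\frac{\ell}{2n(n+1)}\le\frac18\ .$$

The choice is admissible because $k\le n\le2\ell\le h-1$.

In the last two cases $|z|\le1/8$. Therefore $\Delta\le\ln(8/7)-1/8<0.0086$, while $\ln\mathrm{Sp}(h)\ge\ln(17/8)>0.75$. Both claims hold again.

Finally, $w^*$ is continuous in $h$, exceeds $1/5$ at $h=e^4$, and tends to 0. For each $k\ge4$ there is thus an $h_k\ge e^4$ with $w^*=1/(k+1)$. It satisfies $k+1\le2\ln h_k\le h_k-1$. So $k$ is admissible, $\Delta=0$, and $h_k\to\infty$. ∎

Since $e^{0.0086}<1.009$, Theorem 3 and Lemma 3 prove all of Theorem 2 except the equality for $M=1$. For example, at $q=10^4$ Theorems 1 and 3 place $\Lambda_2$ in $[8.280,\,8.286]$ and $\Lambda_4$ in $[1.856,\,1.858]$.

**Corollary 1.** *(a) On tasks of spread $q$ with known $a$, the geometric ensemble with $\lceil1.05M\rceil$ modules has loss at most $\Lambda_M(q)$.*

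*(b) For fixed $q>1$ and $\varepsilon\to0$, the least $M$ with $\Lambda_M(q)\le1+\varepsilon$ is $(1+o(1))\ln q/\sqrt{8\varepsilon}$. The geometric ensemble attains this asymptotic size.*

*Proof.* By (2),

$$\ln\mathrm{Sp}(e^\ell)=\max_{0\le x\le1}\big(\ln(1-x+xe^\ell)-x\ell\big)\ .$$

This function of $\ell$ is convex and vanishes at 0. Dividing $\ell$ by at least 1.05 therefore divides it by at least 1.05. Since $1/1.05<0.96$, this gives (a).

Hoeffding's lemma [5] states that $\ln(1-x+xe^\ell)-x\ell\le\ell^2/8$ for $x\in[0,1]$. Combining it with Theorem 3 for $k=1$, we obtain

$$\cosh\frac{\ln q}{2M}\ \le\ \Lambda_M(q)\ \le\ \mathrm{Sp}(q^{1/M})\ \le\ \exp\frac{\ln^2q}{8M^2}\ ,$$

which gives (b). ∎

### 5.4 Exact Loss of a Single Policy

**Theorem 4.** *$\Lambda_1(q)=\mathrm{Sp}(q)$ for every $q>1$.*

*Proof.* Here $h=q$. Fix integers $1\le n<N$ and put $\kappa=(q-1)/N$. We build a triangular network whose vertices are the integer intervals $[i,j]\subseteq[0,N-1]$.

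The vertex $[p,p]$ is a goal with reward $q^{p/N}$. A vertex $[i,j]$ with $i<j$ has an edge of length $\kappa$ to $[i+1,j]$ and an edge of length 0 to $[i,j-1]$. From $[i,j]$ one can therefore reach exactly the goals $p\in[i,j]$, at distance $(p-i)\kappa$.

Each vertex with $i<j$ has two starts.

- The *near* start is attached by an edge of length 1. From it, goal $p$ has average reward $q^{i/N}\varphi\big(\frac{p-i}N\big)$. The unique optimal path ends in $i$ and has length 1.
- The *far* start is attached by an edge of length $q-(j-i)\kappa>0$. From it, goal $p$ has average reward $q^{j/N-1}\varphi\big(1-\frac{j-p}N\big)$. The unique optimal path ends in $j$ and has length $q$.

Follow a controller with one memory state from $[0,N-1]$ to its goal $p$. By (P), every start attached to this path also ends in $p$. Along the path, $p-i$ falls from $p$ to 0 and $j-p$ falls from $N-1-p$ to 0, each by at most 1 per edge.

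If $p\ge n$, some vertex on the path has $p-i=n$, and its near start loses the factor $1/\varphi(n/N)$. If $p<n$, some vertex has $j-p=N-n$, and its far start loses the same factor.

By Lemma 1, $\Lambda_1(q)\ge1/\varphi(n/N)$. Letting $n/N\to w^*$ gives $\Lambda_1(q)\ge\mathrm{Sp}(q)$, and Theorem 1 gives the reverse inequality. ∎

This concludes the proof of Theorem 2.

## 6 Tasks with a Bounded Horizon

A task has *horizon* $H$ if every non-goal state is a start state and has an optimal episode of at most $H$ steps. The hard tasks in this section need no rounding. Each is a one-way corridor of at most $H$ cells with one-step exits, and so is a tree MDP in the sense of [9].

### 6.1 Approximate Optimality

**Theorem 5.** *Let $X=H^{1/M}\ge3$. There is a task of horizon $H$ on which every controller with $M$ memory states has loss at least $(X-1)/(e\lceil\ln X\rceil)$. The geometric ensemble has loss at most $\mathrm{Sp}(X)$ on all tasks of horizon $H$. As $X\to\infty$, both bounds equal*

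$$(1+o(1))\,\frac{M\,H^{1/M}}{e\ln H}\ .$$

*Proof.* The upper bound is Theorem 1 with $a=1$ and $q=H$.

For the lower bound, consider the construction of Section 5.2 when $h$ and $d=w(h-1)$ are positive integers. Then all $D_v$ and $\sigma_v$ are integers in $[0,h^M]$. Define the *unit corridor* with cells $0,\dots,h^M-1$. Each cell but the last has a step to the next cell, and cell $D_v-1$ has a step to goal $v$.

From cell $\sigma_v$, each goal $u$ with $D_u>\sigma_v$ is reached in $D_u-\sigma_v$ steps. No goal has its position in $(\sigma_v,E_v)$, by induction from the root. For the root this holds because $E_v$ is the smallest position. Let $v$ have level $j\ge1$. For a child $v_i$ with $i<k$, the goal preceding its block is $v_{i+1}$, and $D_{v_{i+1}}=D_{v_i}-dh^{j-1}\le\sigma_{v_i}$. For $v_k$, we have $E_{v_k}=E_v$ and $\sigma_{v_k}>\sigma_v$.

So cell $\sigma_v$ has exactly the options of $s_v$. Lemma 2 and the proof of Theorem 3 apply, with cell $D_v-1$ as the junction of $v$.

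Now take $k+1=\lceil\ln X\rceil$, $w=1/(k+1)$, $d=\lfloor(X-1)/(k+1)\rfloor$ and $h=1+(k+1)d$. Since $X\ge3$, we have $d\ge1$ and $1\le k\le h-1$. Also $h\le X$, so the corridor has horizon $H$. The loss is at least

$$\frac1{\varphi(w)}=\frac{1+d}{h^{1/(k+1)}}\ \ge\ \frac{X-1}{e\lceil\ln X\rceil}\ .\qquad∎$$

### 6.2 Exact Optimality

**Theorem 6.** *The $\lceil H/2\rceil$ discount factors $\frac12,\frac34,\frac56,\dots$ give an ensemble with loss 1 on every task of horizon $H$. On some task of horizon $H$, every controller with loss 1 has at least $\lceil H/2\rceil$ memory states.*

*Proof.* For $\gamma_j=(2j-1)/(2j)$, the sequence $T\gamma_j^{T-1}$ attains its maximum $m_j$ at both $T=2j-1$ and $T=2j$. Select modules by the score

$$\frac{V_{\gamma_j}(s)}{m_j}=\max_{\text{episodes from }s}\ \frac rT\cdot\frac{T\gamma_j^{T-1}}{m_j}\ .$$

As in Theorem 1, each module earns at least its score. If an optimal episode has $T^*\le H$ steps, module $\lceil T^*/2\rceil$ has score $\rho^*(s)$.

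For the lower bound, let $J=\lceil H/2\rceil$ and take a one-way corridor with cells $1-J,\dots,J-1$. For $i=1,\dots,J$, goal $i$ is one step from cell $i-1$. The rewards satisfy $r_1=1$ and $r_{i+1}/r_i=1+1/(2i-\frac12)$. Every episode has at most $2J-1\le H$ steps.

From cell $1-j$ with $1\le j\le J$, goal $i$ takes $i+j-1$ steps. Replacing goal $i$ by goal $i+1$ multiplies the length by $1+1/(i+j-1)$. This strictly raises the average reward if $i<j$ and strictly lowers it otherwise. So $j$ is the unique optimal goal. These $J$ optimal episodes all visit cell 0 and end in different goals. By (P), they need $J$ memory states. ∎

The tree MDPs in the experiments of [9] have paths of at most 25 steps. Theorem 6 guarantees exact optimality there with 13 converged modules.

### 6.3 Randomized Modules

Finally, we allow libraries of randomized stationary policies. One policy is selected at the start of each episode, and the loss is measured with the expectation $\mathbb E[r/T]$. Selecting at random is no better than selecting the best policy for the start state.

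**Theorem 7.** *There are absolute constants $C,X_0$ with the following property. If $X=H^{1/M}\ge X_0$, there is a task of horizon $H$ on which every library of $M$ randomized stationary policies has loss at least $X/(C\ln^2X)$.*

Thus such libraries improve on the worst-case guarantee of Theorem 5 by at most a factor $O(\ln X)$.

*Proof.* Use the unit corridor with

$$h=\lfloor X\rfloor\ ,\qquad w=\frac1{h-1}\ ,\qquad \theta=\frac{\ln h}{h-1}\ ,\qquad k=h-\lceil1/\theta\rceil\ .$$

Put $L=\lfloor\ln2/(2\theta)\rfloor$. For large $X$ we have $1\le k\le h-2$ and $L\ge1$. Let

$$\beta=\max\Big\{4e\theta\ ,\ \frac{8(2+\ln L)}L\Big\}=O\Big(\frac{\ln^2X}X\Big)\ .$$

For a policy $\pi$, let $\eta_\pi(v)$ be the expectation of $\eta(v,u)$, where $u$ is the goal reached from cell $\sigma_v$.

*Claim.* If $v$ is not a leaf and $\eta_\pi(v)>\beta$, then some child $v_i$ has $\eta_\pi(c)\le\beta$ for all $c\in B(v_i)$.

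Suppose that every node $v$ had a policy in the library with $\eta_\pi(v)>\beta$. Applying the claim from the root down to a leaf would give $M+1$ pairwise different policies. So the claim implies that the loss is at least $1/\beta$.

To prove the claim, let $p_i$ be the probability that $\pi$ exits within $B(v_i)$ when started at the first junction of that block. Put $p_0=1$. Let $I$ be the index, with respect to $v$, of the goal reached. Let $Y_i=\mathbb E[e^{\theta(i-I)}]\ge1$ for an episode started at the first junction of $B(v_i)$, and put $Y_0=1$. By stationarity,

$$Y_i=p_i+(1-p_i)\,e^\theta Y_{i-1}\ \le\ e^\theta Y_{i-1}\ .\tag{8}$$

For $0\le\iota\le k$, the choice of $k$ gives

$$\varphi(1-\iota w)=\frac{e^{\theta(h-1-\iota)}}{h-\iota}\le e\theta\,e^{\theta(k-\iota)}\ .$$

Lemma 2(b) therefore yields $\eta_\pi(v)\le e\theta Y_k$, so $Y_k>4$.

Let $m$ be the least index with $Y_m\ge4$. By (8) and $e^{2L\theta}\le2$, we have $m>2L$, and $2\le Y_i<4$ for $m-2L\le i<m$. For $m-2L<i\le m$, it follows that

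$$p_i\le p_i\,(e^\theta Y_{i-1}-1)=e^\theta Y_{i-1}-Y_i\ .$$

Summing over these $i$ gives

$$\sum_{i=m-2L+1}^{m}p_i\ \le\ 8L(e^\theta-1)\ \le\ 4(e^{2L\theta}-1)\ \le\ 4\ .\tag{9}$$

Now let $m-L<i\le m$ and $c\in B(v_i)$. An episode from cell $\sigma_c$ faces a final segment of the junctions of $B(v_i)$. It therefore exits in this block with probability at most $p_i$, and its relative reward is then at most 1.

Otherwise $t=i-I\ge1$, and Lemma 2(c) bounds its relative reward by $\varphi(tw)=e^{\theta t}/(1+t)$. Given that it passes the block, the index $i-t$ has probability at most $p_{i-t}$, and $e^{\theta t}$ has mean $e^\theta Y_{i-1}\le8$. Separating $t<L$ from $t\ge L$, we obtain

$$\max_{c\in B(v_i)}\eta_\pi(c)\ \le\ \sum_{t=0}^{L-1}\frac{2\,p_{i-t}}{1+t}+\frac8L\ .$$

By (9), the average of the right-hand side over the $L$ values of $i$ is at most $\big(8(1+\ln L)+8\big)/L\le\beta$. Some $i$ therefore satisfies the claim. ∎

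## 7 Conclusion

In deterministic goal-only-reward MDPs with many start states, independent discounting modules are an almost optimal use of memory. With geometric spacing and converged values, their worst-case loss is within a factor 1.009 of that of the best deterministic controller with as many memory states. Increasing their number from $M$ to $\lceil1.05M\rceil$ removes the difference. These are worst-case statements: on a particular task, such as one with a single start state, a tailored controller can do much better.

Two gaps remain open. We have not proved $\Lambda_M(q)=\mathrm{Sp}(q^{1/M})$ for every $q$ when $M\ge2$. For libraries of randomized policies, our upper and lower bounds differ by a logarithmic factor.
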